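# Sequential Search Models: A Sharp Nonparametric Identification Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what clicks and purchases reveal in Weitzman's search model when the distributions of prior utilities, search costs and match values are all unknown. The three components are assumed independent, search costs are bounded, and match values satisfy a tail condition that holds for every real-analytic distribution. Price variation then identifies the joint distribution of prior utilities, each match value distribution below the highest stopping threshold, and the joint distribution of search costs up to one additive constant per product. Nothing more is identified, even from complete search histories. No cost shifter, panel or parametric family is needed, and search costs may be arbitrarily dependent across products. The decisive observation is how often the product searched first within a pair is also the one purchased. It follows that dollar position effects are point identified even when position also shifts utility, whereas the welfare loss from search frictions has a sharp lower bound and no upper bound. Under a support condition on search costs, click rates alone suffice. A least squares estimator is strongly consistent for the identified distributions.

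## 1 Introduction

A consumer who stops after one click may have liked that product from the start. She may have been pleasantly surprised by it, or she may find searching expensive. These explanations have different implications for rankings and for welfare. Empirical work with the model of Weitzman (1979) usually separates them by choosing a parametric family for each.

Liu (2021) asks whether preferences, search costs and the match value distribution can be learned when that distribution is unknown and product quality is unobserved. Liu's estimator uses the order in which a pair of products is searched, and treats search costs as a function of observables. But order depends on a search cost only through a reservation utility, and the map between the two depends on the unknown match value distribution. Without a functional form for costs, the order of a pair cannot reveal their dollar scale (Proposition 1).

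This paper finds the exact identified set, in a model that also has unobserved heterogeneity in search costs. Theorem 1 shows that $2J+2$ aggregate rates, observed as functions of the $J$ prices, determine the model apart from the upper tails of the match values. Those tails can add a constant to all consumers' costs of searching a product, and they have no effect on behavior. The theorem has three consequences.

First, cost heterogeneity can be separated from taste heterogeneity in a single cross section. The dispersion of search costs in dollars, and their dependence across products, are identified without any variable that shifts costs.

Second, position effects need no exclusion restriction. The theorem applies to each ranking separately, and the unidentified constant is the same for all rankings. A change in search costs can therefore be distinguished from a simultaneous change in prior utility.

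Third, the level of search costs and the gain from eliminating search frictions are only bounded from below. Any finite upper bound comes from a further assumption.

The proof works with one pair of products at a time. Click rates show that two observationally equivalent models have the same dependence between the pair's stopping thresholds, in a precise sense. This makes it possible to isolate the same extreme group of consumers in both models. Within that group, agreement between the first click and the purchase reveals which match value fell further short of its threshold. What remains is a competing risks problem. Theorem 2 gives a second argument, which needs neither order nor purchases when costs satisfy a support condition.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the identification results, and Section 5 gives the estimator. Section 6 treats position effects, random cost coefficients, and dependence between tastes and costs. Proofs are in the appendices.

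## 2 Relevant Literature

Parametric versions of the model are estimated by Kim, Albuquerque and Bronnenberg (2010), Ursu (2018), and Moraga-González, Sándor and Wildenbeest (2023). Ursu, Seiler and Honka (2025) review their identification. Yavorsky, Honka and Chen (2021) use a cost shifter to estimate the variance of normal match values. Morozov et al. (2021) use panel data to estimate preference heterogeneity.

The closest papers in aim are Liu (2021) and Onzo and Ansari (2025), who estimate the model with Bayesian nonparametric priors. To my knowledge, the identified set with all three distributions unknown has not been characterized before.

Other work addresses different identification problems. Hong and Shum (2006) recover search costs from equilibrium prices of a homogeneous good. Abaluck, Compiani and Zhang (2022) recover preferences when the attribute revealed by search is observed by the researcher. Sato and Shirakawa (2026) derive identified sets from a vector of inspection probabilities when the information structure is unknown.

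Several tools are borrowed. The effective values of Section 3.2 are due to Kleinberg, Waggoner and Weyl (2016), Armstrong (2017), and Choi, Dai and Kim (2018). The irrelevance of upper tails, given reservation utilities, is implicit in their work. Removing a common component through ratios of characteristic functions goes back to Kotlarski (1967). I use the cross-multiplied form in Cho, Luo and Xiao (2024), who also condition on an extreme event. The competing risks step is that of Berman (1963).

## 3 Model

### 3.1 Model Primitives

There are $J\ge2$ products and an outside option whose known utility is normalized to zero. A consumer's utility from product $j$, in dollars, is
$$u_j=\delta_j-p_j+\epsilon_j .$$
She knows the prices $p$, her prior utilities $\delta$, her search costs $c$, and the distribution function $F_j$ of each match value $\epsilon_j$. She pays $c_j$ to click on product $j$ and learn $\epsilon_j$. She may stop at any time and take a clicked product or the outside option.

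A *structure* $\theta$ consists of the law of $\delta$, the law of $c$, and $F_1,\dots,F_J$.

**Assumption 1.**

(a) The vector $\delta$, the vector $c$, and $\epsilon_1,\dots,\epsilon_J$ are mutually independent, and their laws do not depend on $p$.

(b) $\delta$ has a density on $\mathbb R^J$.

(c) $c$ takes values in a compact subset of $(0,\infty)^J$.

(d) Each $F_j$ is continuous and strictly increasing on $\mathbb R$ and has a finite mean.

Dependence among the coordinates of $\delta$ is unrestricted, as is dependence among those of $c$. Thus $\delta$ can contain random tastes for characteristics, an individual effect, and unobserved product quality. As in Liu (2021), quality is held fixed while prices vary. The compact set in (c) need not be known.

For a signed measure $\Delta$, write $(F*\Delta)(x)=\int F(x-m)\,\Delta(dm)$.

**Assumption 2.** For each $j$, if $\Delta$ is a finite signed measure with bounded support and $F_j*\Delta$ vanishes on a half-line $(-\infty,x_0)$, then $\Delta=0$.

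**Lemma 1.** *Under Assumption 1(d), $F_j$ satisfies Assumption 2 in each of the following cases:*

*(i) $F_j$ is real analytic;*

*(ii) $Ee^{-s\epsilon_j}<\infty$ for all $s>0$;*

*(iii) $Ee^{-s\epsilon_j}=\infty$ for all $s>0$.*

*Proof.* See Appendix A.

The lemma covers the normal, logistic, type I extreme value and Student distributions, and their finite mixtures. Assumption 2 fails for the Laplace distribution. It will be imposed only on the true structure.

### 3.2 The Optimal Strategy

The function
$$G_j(m)=E(\epsilon_j-m)^+=\int_m^\infty(1-F_j(x))\,dx$$
is a decreasing homeomorphism from $\mathbb R$ onto $(0,\infty)$. Define the *threshold* $M_j=G_j^{-1}(c_j)$ and the *shortfall* $Y_j=(M_j-\epsilon_j)^+$. Thresholds are bounded, as in Liu's Assumption 1. Let $\bar m_j$ be the largest point of the support of $M_j$. Then $\underline c_j=G_j(\bar m_j)$ is the lowest cost of searching $j$. Put
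$$R_j=\delta_j+M_j,\qquad W_j=R_j-Y_j=\delta_j+\min(\epsilon_j,M_j).$$
The reservation utility is $r_j=R_j-p_j$ and the effective value is $w_j=W_j-p_j=\min(u_j,r_j)$.

By Weitzman (1979), the consumer clicks in decreasing order of $r_j$. She stops once the best utility in hand exceeds every remaining reservation utility. Ties have probability zero by Assumption 1(b). Hence $j$ is clicked exactly when $r_j>0$ and every $k$ with $r_k>r_j$ has $u_k<r_j$. Equivalently,
$$j\text{ is clicked}\iff r_j>\max\{0,\max_{k\ne j}w_k\}.\tag{1}$$
The eventual purchase theorem (Choi, Dai and Kim, 2018) states that
$$j\text{ is purchased}\iff w_j>\max\{0,\max_{k\ne j}w_k\}.\tag{2}$$
The click sequence and the purchase are therefore functions of $(R-p,W-p)$. Expected surplus net of search costs is $E\max\{0,\max_jw_j\}$ (Kleinberg, Waggoner and Weyl, 2016).

### 3.3 The Observed Outcome

For every $p\in\mathbb R^J$, the researcher knows the probabilities of the following events:

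- **(E1)** nothing is clicked;
- **(E2)** product $j$ is clicked, for each $j$;
- **(E3)** nothing is purchased;
- **(E4)** product $j$ is both clicked first and purchased, for each $j$.

Smoothness can replace the large support for prices. Suppose that in all structures considered, $\delta$ contains an independent nonsingular normal component. Then these probabilities are real analytic in $p$, and it suffices to know them on a nonempty open set.

**Lemma 2.** *Under Assumption 1, the probabilities of (E1), (E2) and (E3) determine, respectively, the laws of $R$, of $(R_j,(W_k)_{k\ne j})$ for each $j$, and of $W$. Together with (E4), they determine for each pair $i\ne j$ the laws of*
$$(R_i-Y_i,\;R_j-Y_{ij})\quad\text{and}\quad(R_i-Y_{ij},\;R_j-Y_{ij}),\qquad Y_{ij}=\min(Y_i,Y_j).\tag{3}$$

*Proof.* See Appendix B.

## 4 Identification

### 4.1 The Identified Set

For a constant vector $b$, replacing $(\delta,\epsilon)$ by $(\delta-b,\epsilon+b)$ changes no utility and no cost. It replaces $M$ by $M+b$. I call this a *relabeling*. Tildes denote the objects of a second structure.

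**Theorem 1.** *Let $\theta$ satisfy Assumptions 1 and 2, and let $\tilde\theta$ satisfy Assumption 1. The following are equivalent.*

*(a) The probabilities of (E1)–(E4) under $\theta$ and $\tilde\theta$ agree at every $p$.*

*(b) After a relabeling of $\tilde\theta$,*
$$\tilde\delta\overset d=\delta,\qquad \tilde M\overset d=M,\qquad \tilde F_j=F_j\ \text{ on }(-\infty,\bar m_j]\ \text{ for every }j.$$

*(c) The joint laws of the entire click sequence and the purchase agree at every $p$.*

*The search cost distributions of these structures $\tilde\theta$ are exactly the laws of $c+\kappa$, where $\kappa$ is a constant vector with $\kappa_j>-\underline c_j$ for every $j$.*

*Proof.* See Appendix C.

Define the welfare loss from search frictions at prices $p$ by
$$\mathcal L=E\big[\max\{0,\max_ju_j\}-\max\{0,\max_jw_j\}\big].$$
Let $\underline{\mathcal L}$ be the same expression with $u_j$ replaced by $\delta_j-p_j+\min(\epsilon_j,\bar m_j)$.

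**Corollary 1.** *In the setting of Theorem 1:*

*(i) The law of $c-Ec$ is identified. The identified set for $Ec_j$ is $(Ec_j-\underline c_j,\infty)$.*

*(ii) The identified set for $\mathcal L$ is $(\underline{\mathcal L},\infty)$.*

*(iii) Among structures with real-analytic $F_1,\dots,F_J$, the whole structure is identified up to relabeling.*

*Proof.* See Appendix C.

When all consumers have the same cost, part (i) says that every positive cost fits the data. Part (iii) explains why a normal specification with unknown variance nevertheless identifies the cost: it extrapolates $F_j$ into the region that behavior never reveals.

### 4.2 Identification without Purchases

Purchases are often unobserved. The following condition makes both purchases and search order unnecessary.

**Assumption 3.** For each $j$ there is $k\ne j$ such that all points of the support of $c$ with $c_k=\underline c_k$ have the same value of $c_j$.

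This holds, for example, when all costs are continuous and strictly increasing functions of one consumer trait with compact support. The functions may be unknown and may differ across products. Section 6.1 gives a multidimensional example.

**Theorem 2.** *Let $\theta$ satisfy Assumptions 1–3, and let $\tilde\theta$ satisfy Assumption 1. Suppose that no $c_j$ is constant, or that $\tilde\theta$ also satisfies Assumption 3. If the probabilities of (E1) and (E2) agree at every $p$, then statements (a)–(c) of Theorem 1 hold.*

*Proof.* See Appendix D.

In particular, click-through rates and the no-click rate then identify the demand system.

### 4.3 What Coarser Data Cannot Reveal

**Proposition 1.**

*(i) Let $\theta$ satisfy Assumption 1, and fix a pair $(i,j)$. Record only whether either product is clicked and, if so, which comes first. For every $\lambda\in(0,1)$, some structure satisfying Assumption 1 has costs $(\lambda c_i,\lambda c_j)$ for the pair and gives this record the same law at every $p$.*

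*(ii) There are two structures satisfying Assumptions 1 and 2 whose probabilities of (E1) and (E2) agree at every $p$, such that costs are constant in one and are nondegenerate and independent across products in the other.*

*Proof.* See Appendix D.

The record in part (i) contains Liu's outcome variable. Part (ii) shows that Theorem 2 fails without its conditions on costs.

## 5 Estimator

Let $(p_a,y_a)$, $a=1,\dots,n$, be an i.i.d. sample, where $y_a$ is the vector of indicators of (E1)–(E4). Prices have support $\mathbb R^J$ and are independent of $(\delta,c,\epsilon)$. Write $q(p;\theta)$ for the corresponding vector of probabilities.

Let $\Theta$ be a set of structures that satisfy Assumption 1, have uniformly bounded thresholds, and are labeled so that $EM=0$. Suppose $\Theta$ is compact under weak convergence of the laws of $\delta,M,\epsilon_1,\dots,\epsilon_J$. For example, bound the density of $\delta$ by a fixed integrable function. Bound each match value density between two fixed positive integrable functions with finite absolute first moments. Allow any mean-zero law of $M$ on a fixed cube. Define
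$$\hat\theta_n\in\arg\min_{\theta'\in\Theta}\ \frac1n\sum_{a=1}^n\|y_a-q(p_a;\theta')\|^2 .$$

**Theorem 3.** *Suppose the true structure lies in $\Theta$ and satisfies Assumption 2. Then, almost surely, the estimated laws of $\delta$, $M$ and $c-Ec$ converge weakly to the true laws, and $\hat F_j\to F_j$ uniformly on $(-\infty,\bar m_j]$. If the true structure also satisfies Assumption 3 and no $c_j$ is constant, the same holds when $y_a$ contains only (E1) and (E2).*

*Proof.* See Appendix E.

The identification arguments use tail behavior, so convergence may be slow. No rate is claimed.

## 6 Extensions

### 6.1 Position Effects and Heterogeneous Cost Coefficients

Let $z$ collect positions and other observables. For each $z$, suppose Assumptions 1 and 2 hold conditionally on $z$ and the probabilities of Section 3.3 are known. The laws of both $\delta$ and $c$ may depend on $z$ arbitrarily. The $F_j$ do not depend on $z$, in the true structure or in its alternatives.

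**Corollary 2.**

*(i) The relabeling and the vector $\kappa$ in Theorem 1 do not depend on $z$. Hence differences across $z$ in the mean and in every quantile of $c_j$ are point identified in dollars.*

*(ii) Suppose that $c_j=\exp(\omega+z_j'\gamma)$, where $(\omega,\gamma)$ is a bounded random vector independent of $z$ and $P(\gamma\ne0)>0$. Let $z=(z_1,\dots,z_J)$ range over a nonempty open set. Among structures with costs of this form and bounded coefficients, the law of $(\omega,\gamma)$ is point identified from (E1) and (E2).*

*Proof.* See Appendix F.

Part (i) allows discrete positions, and it allows prominence to change how attractive a product looks before it is clicked. Part (ii) replaces the demographic heterogeneity in Liu (2021, Section 7.4) by unobserved cost coefficients with an unknown distribution.

### 6.2 Dependence between Tastes and Search Costs

An average position effect can be bounded without independence between tastes and costs, and with bounded price variation. Let a consumer's type consist of $\delta$, her positive costs, and her own match value distributions, each satisfying Assumption 1(d). The type has an arbitrary law. Match values are independent given the type, and ties have probability zero.

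Two displays $z=0,1$ differ only in that display 1 raises the cost of product $i$ by a consumer-specific amount $D>0$. The type is independent of $(p_i,z)$, and the other prices are fixed. When $p_i=p$, let $C(p,z)$ be the probability that another product $j$ is clicked. Let $S(p,z)$ be the probability that $j$ is clicked and $i$ is not clicked before it. For $p'<p''$, put
$$A=\int_{p'}^{p''}[C(p,1)-C(p,0)]\,dp .$$

**Theorem 4.** *If $S(p'',0)>S(p',1)$, there is a random weight $\lambda\in[0,1]$, given in (13), such that*
$$\frac{A}{S(p'',1)-S(p',0)}\ \le\ \frac{E[\lambda D]}{E[\lambda]}\ \le\ \frac{A}{S(p'',0)-S(p',1)} .$$
*As $[p',p'']$ increases to $\mathbb R$, both bounds converge to the mean of $D$ among consumers who would click $j$ if $i$ were unavailable.*

*Proof.* See Appendix F.

The numerator resembles the familiar area between two demand curves, but it uses a rival's clicks. The search order of the pair supplies the denominator.

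## 7 Conclusion

Under Assumptions 1 and 2, price variation separates tastes, search costs and match values in the sequential search model. Beyond these assumptions, a functional form contributes to identification only by fixing the upper tails of the match values, and with them the level of search costs. Position effects do not depend on that choice. The value of frictionless search does.

The results do not cover unbounded thresholds, such as those produced by untruncated lognormal costs. I do not know whether Assumption 2 can be dropped from Theorem 1. Rates of convergence also remain open.

## Appendix A. Proof of Lemma 1

Drop the index $j$. Suppose that $\Delta\ne0$ has bounded support and that $F*\Delta$ vanishes on a left half-line. Write $\hat\nu(s)=\int e^{sx}\nu(dx)$.

In case (i), $F*\Delta$ is real analytic, so it vanishes everywhere. Thus $dF*\Delta=0$. The characteristic function of $F$ is nonzero near the origin, so the entire function $\hat\Delta$ vanishes on a segment. This gives $\Delta=0$, a contradiction.

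For the other cases, let $\pi$ be the restriction of $dF$ to $(-\infty,0]$. The measure $\pi*\Delta$ agrees with $dF*\Delta$ on a left half-line and vanishes on a right half-line. It therefore has bounded support. On $\operatorname{Re}s\ge0$, the bounded function $\hat\pi$ thus equals $\widehat{\pi*\Delta}/\hat\Delta$, a quotient of entire functions of exponential type.

By boundedness, this quotient has no pole at zero. A characteristic function that is analytic near zero has a finite moment generating function near zero (Lukacs, 1970, Theorem 7.1.1). This contradicts (iii).

Under (ii), $\hat\pi$ is entire. By Lindelöf's theorem, an entire quotient of entire functions of exponential type has exponential type (Koosis, 1988, Chapter III). So $\hat\pi(-s)\le Ke^{bs}$ for some $K,b$ and all $s>0$. Then $\pi$ has no mass below $-b$, which contradicts Assumption 1(d). ∎

## Appendix B. Proof of Lemma 2

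The probabilities of (E1) and (E3) are $P(R\le p)$ and $P(W\le p)$. By (1), that of (E2) is
$$P(R_j>p_j,\ W_k-R_j<p_k-p_j\text{ for all }k\ne j).$$
The vector $(p_j,(p_k-p_j)_{k\ne j})$ ranges over $\mathbb R^J$, so this determines the law of $(R_j,(W_k)_{k\ne j})$.

In (E4) for product $i$, send all prices except $p_i$ and $p_j$ to $+\infty$. The limiting event is $\{w_i>0,\ w_i>w_j,\ r_i>r_j\}$. Its last two inequalities read $w_i>r_j-Y_j$ and $w_i>r_j-Y_i$. Its probability is therefore
$$P(W_i>p_i,\ R_j-Y_{ij}-W_i<p_j-p_i).$$
This determines the first law in (3).

For the second law, let $\varphi$ be bounded and measurable. Checking the cases $Y_i\le Y_j$ and $Y_i>Y_j$ gives
$$\varphi(R_i-Y_{ij},R_j-Y_{ij})=\varphi(W_i,R_j-Y_{ij})+\varphi(R_i-Y_{ij},W_j)-\varphi(W_i,W_j).$$
The expectations of all three terms on the right are known. ∎

## Appendix C. Proof of Theorem 1 and Corollary 1

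Take the variables of $\tilde\theta$ to be independent of those of $\theta$. Let $B$ be a constant with the supports of all $M_j$ and $\tilde M_j$ inside $(-B,B)$. It is enlarged as needed after a relabeling.

A probability measure with bounded support can be cancelled from both sides of a convolution identity. Indeed, its characteristic function is real analytic, and hence nonzero on a dense set.

### C.1 Removing prior utility

**Lemma 3.** *Fix a set $I$ of products. Let $V\le M_I$ be a function of $(M,\epsilon)$, and let $\tilde V\le\tilde M_I$ be a function of $(\tilde M,\tilde\epsilon)$. If $\delta_I+M_I\overset d=\tilde\delta_I+\tilde M_I$ and $\delta_I+V\overset d=\tilde\delta_I+\tilde V$, then*
$$V+\tilde M_I\overset d=\tilde V+M_I.\tag{4}$$

*Proof.* Drop the index $I$ and write $\phi$ for characteristic functions. By independence,
$$\phi_\delta\phi_V\phi_{\tilde M}=\phi_{\tilde\delta}\phi_{\tilde V}\phi_{\tilde M}=\phi_\delta\phi_{\tilde V}\phi_M .$$
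So $\phi_V\phi_{\tilde M}-\phi_{\tilde V}\phi_M$ vanishes on a cube around the origin. This difference is the Fourier transform of a finite signed measure on $(-\infty,2B]^I$. In each variable it extends continuously to the closed lower half-plane and holomorphically to the interior. By Schwarz reflection, such a function is zero if it vanishes on a real interval. Apply this to one variable at a time. ∎

### C.2 What click rates imply

In this subsection, $\theta$ satisfies Assumption 2 and the probabilities of (E1) and (E2) agree.

Take any ordered pair of products and label it $(1,2)$. For $t\in\mathbb R$, let $P_t$ be the law of $M_1$ after reweighting consumers by $e^{tM_2}/Ee^{tM_2}$. For a law $P$, let $TP$ be the law of $\min(\epsilon_1,X)$, where $X\sim P$ is independent of $\epsilon_1$. Define $\tilde P_t$ and $\tilde T$ likewise.

**Lemma 4.** *For every real $t$,*
$$(TP_t)*\tilde P_t=(\tilde T\tilde P_t)*P_t,\tag{5}$$
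$$F_1*\tilde P_t=\tilde F_1*P_t\quad\text{on }(-\infty,-2B),\tag{6}$$
$$\tilde P_t*P_0=\tilde P_0*P_t.\tag{7}$$

*Proof.* By Lemma 2, identity (4) holds for $V=(\min(\epsilon_1,M_1),M_2)$. Reweight both sides by the exponential of $t$ times the second coordinate, and take the law of the first coordinate. This gives (5).

Evaluate the distribution functions in (5) at $x<-2B$. There, $\min(\epsilon_1,M_1)+\tilde M_1\le x$ is equivalent to $\epsilon_1+\tilde M_1\le x$, and similarly on the other side. This gives (6).

Using (6) at $t$ and then at $0$, we have on $(-\infty,-3B)$
$$F_1*\tilde P_t*P_0=\tilde F_1*P_t*P_0=F_1*\tilde P_0*P_t .$$
Assumption 2 now gives (7). ∎

**Lemma 5.** *If each $\tilde M_j$ is distributed as a translate of $M_j$, then statement (b) of Theorem 1 holds.*

*Proof.* Relabel so that $\tilde M_j\overset d=M_j$ for all $j$. Cancelling $P_0$ in (5) gives $TP_0=\tilde TP_0$. In terms of survival functions,
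$$(1-F_1(x))P(M_1>x)=(1-\tilde F_1(x))P(M_1>x).$$
So $F_1=\tilde F_1$ below $\bar m_1$, and by continuity at $\bar m_1$. The same holds for every product.

Next apply (4) to $V=(M_1,(\min(\epsilon_k,M_k))_{k\ge2})$. Integrate the function $e^{tv_1}\prod_{k\ge2}1\{v_k\le x_k\}$, with every $x_k<-2B$. After cancelling $Ee^{tM_1}=Ee^{t\tilde M_1}$, we obtain
$$E\Big[e^{t\tilde M_1}\prod_{k\ge2}F_k(x_k-\tilde M_k)\Big]=E\Big[e^{tM_1}\prod_{k\ge2}F_k(x_k-M_k)\Big].$$
By Assumption 2 and the Hahn–Banach theorem, the functions $m\mapsto F_k(x-m)$ with $x<-2B$ span a dense subspace of $C[-B,B]$. So do the functions $m\mapsto e^{tm}$. The products above therefore span a dense subspace of $C([-B,B]^J)$, and $\tilde M\overset d=M$.

Finally, cancel the law of $M$ from $\delta+M\overset d=\tilde\delta+\tilde M$. ∎

### C.3 Proof that (a) implies (b)

By Lemma 5, it suffices to take an arbitrary ordered pair $(1,2)$ and show that $\tilde M_1$ is distributed as a translate of $M_1$. For this purpose, relabel $\tilde\theta$ so that the supports of $\tilde M_1$ and $M_1$ have the same maximum, and those of $\tilde M_2$ and $M_2$ have the same minimum.

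*Step 1: a common extreme population.* Put $L(s,t)=Ee^{sM_1+tM_2}$ and $K=\tilde L/L$. Taking moment generating functions in (7) gives
$$K(s,t)=K(s,0)K(0,t).$$
Let $\mu_\rho$ be the law of $(M_1,M_2)$ reweighted by $e^{\rho(M_1-M_2)}/L(\rho,-\rho)$, and define $\tilde\mu_\rho$ likewise. Then
$$\frac{\int e^{sm_1+tm_2}d\tilde\mu_\rho}{\int e^{sm_1+tm_2}d\mu_\rho}
=\frac{K(s+\rho,t-\rho)}{K(\rho,-\rho)}
=\frac{K(s+\rho,0)}{K(\rho,0)}\cdot\frac{K(0,t-\rho)}{K(0,-\rho)} .$$
As $\rho\to\infty$, we have $L(s+\rho,0)/L(\rho,0)\to e^{s\bar m_1}$, and $\tilde L$ gives the same limit. So the first factor tends to one. The second factor tends to one because the minima agree.

By compactness, $\mu_\rho$ and $\tilde\mu_\rho$ both converge weakly along some sequence $\rho\to\infty$. The limits have the same moment generating function, so they are one law $\mu^*$. This law is concentrated on the line $m_1-m_2=v$, where $v$ is the maximum of the support of $M_1-M_2$.

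*Step 2: the smaller shortfall.* By Lemma 2, identity (4) holds for $V=(M_1-Y_{12},M_2-Y_{12})$. Take its moment generating function at $(s+\rho,-\rho)$, with $s,\rho\ge0$. The exponent contributed by $V$ is
$$s(M_1-Y_{12})+\rho(M_1-M_2),$$
which is bounded above. Divide by $L(\rho,-\rho)\tilde L(\rho,-\rho)$ to get
$$\int g\,d\mu_\rho\int e^{sm_1}d\tilde\mu_\rho=\int\tilde g\,d\tilde\mu_\rho\int e^{sm_1}d\mu_\rho.\tag{8}$$
Here $g(m)=E_m e^{s(m_1-Y_{12})}$, and $E_m$ integrates over the match values with the thresholds fixed at $m$. The functions $g$ and $\tilde g$ are continuous. Passing to the limit gives $\int g\,d\mu^*=\int\tilde g\,d\mu^*$ for all $s\ge0$.

By uniqueness of Laplace transforms, $M_1-Y_{12}$ has the same law in both structures when thresholds are drawn from $\mu^*$. On the line $m_1-m_2=v$,
$$m_1-Y_{12}=\min\{m_1,\max(\epsilon_1,\epsilon_2+v)\}.$$
Comparing distribution functions below $-B$ yields
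$$F_1(x)F_2(x-v)=\tilde F_1(x)\tilde F_2(x-v),\qquad x<-B.\tag{9}$$

*Step 3: which shortfall is smaller.* By Lemma 2, identity (4) also holds for $V=(M_1-Y_1,M_2-Y_{12})$. At $(s+\rho,-\rho)$ its exponent is
$$s(M_1-Y_1)+\rho(M_1-M_2)-\rho(Y_1-Y_2)^+ .$$
So (8) holds with $g$ replaced by the continuous function
$$g_\rho(m)=E_m\,e^{s(m_1-Y_1)-\rho(Y_1-Y_2)^+},$$
and with $\tilde g$ replaced by its analogue. As $\rho\to\infty$, $g_\rho$ decreases to
$$g_\infty(m)=E_m\big[e^{s(m_1-Y_1)}1\{Y_1\le Y_2\}\big]
=e^{sm_1}(1-F_1(m_1))+\int_{-\infty}^{m_1}e^{sx}F_2(x-m_1+m_2)\,dF_1(x).$$
This limit is continuous because $F_1$ and $F_2$ are. By Dini's theorem the convergence is uniform on $[-B,B]^2$. Hence $\int g_\infty\,d\mu^*=\int\tilde g_\infty\,d\mu^*$ for all $s\ge0$.

Both sides are Laplace transforms of finite measures on $(-\infty,B]$, so those measures agree. Restricting them to $(-\infty,-B)$ gives
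$$F_2(x-v)\,dF_1(x)=\tilde F_2(x-v)\,d\tilde F_1(x),\qquad x<-B.\tag{10}$$

*Step 4: returning to the whole population.* Both sides of (9) are positive. Dividing (10) by (9) gives $d\log F_1=d\log\tilde F_1$ on $(-\infty,-B)$. So $\tilde F_1=\lambda F_1$ there, for some constant $\lambda>0$. Equation (6) at $t=0$ becomes
$$F_1*(\tilde P_0-\lambda P_0)=0\quad\text{on }(-\infty,-2B).$$
By Assumption 2, $\tilde P_0=\lambda P_0$. Both are probability measures, so $\lambda=1$ and $\tilde M_1\overset d=M_1$, as required.

### C.4 The remaining claims of Theorem 1

Given $M$, the variables $\min(\epsilon_j,M_j)$ are independent, and their laws depend on $F_j$ only on $(-\infty,\bar m_j]$. So (b) implies $(\tilde R,\tilde W)\overset d=(R,W)$, which gives (c) by Section 3.2. Clearly (c) implies (a).

Under (b), $\tilde G_j-G_j$ has derivative zero on $(-\infty,\bar m_j]$, so it equals a constant $\kappa_j$ there. Hence $\tilde c\overset d=c+\kappa$. Also $\underline c_j+\kappa_j=\tilde G_j(\bar m_j)>0$.

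Conversely, for any $\alpha_j>0$ define
$$\tilde\epsilon_j=\min(\epsilon_j,\bar m_j)+\alpha_j(\epsilon_j-\bar m_j)^+,\qquad \tilde c_j=c_j+(\alpha_j-1)\underline c_j,\qquad\tilde\delta=\delta.\tag{11}$$
This structure satisfies Assumption 1. It has $\tilde G_j=G_j+(\alpha_j-1)\underline c_j$ on $(-\infty,\bar m_j]$, so $\tilde M=M$ and (b) holds. Every $\kappa_j>-\underline c_j$ arises in this way. ∎

### C.5 Proof of Corollary 1

Part (i) is immediate from the theorem.

For (ii), statement (b) shows that $\underline{\mathcal L}$ is the same in all equivalent structures. In each of them $\mathcal L>\underline{\mathcal L}$, because match values are unbounded above and independent of $\delta$. Now take all $\alpha_j=\alpha$ in (11). The resulting loss is finite and continuous in $\alpha$, since match values have finite means. It tends to $\underline{\mathcal L}$ as $\alpha\to0$ and to infinity as $\alpha\to\infty$.

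For (iii), real-analytic functions that agree on a half-line agree everywhere. So $\tilde F_j=F_j$ and $\kappa=0$. ∎

## Appendix D. Proof of Theorem 2 and Proposition 1

**Theorem 2.** By Lemma 5, it suffices to show that $\tilde M_1$ is distributed as a translate of $M_1$, for an arbitrary product labeled 1.

Suppose first that $c_1$ is constant, so that $\tilde\theta$ satisfies Assumption 3. Let product 2 be the partner of product 1 in that assumption for $\tilde\theta$. Since $P_t=P_0$, equation (7) gives $\tilde P_t=\tilde P_0$. As $t\to\infty$, the reweighting concentrates on the highest $\tilde M_2$, that is, on the lowest $\tilde c_2$. So $\tilde P_t$ converges to a point mass, and $\tilde M_1$ is constant.

Now suppose that $c_1$ is not constant, and let product 2 be its partner under $\theta$. As $t\to\infty$, $P_t$ converges to a point mass $P_\infty$, at $m^*$ say. Along a subsequence, $\tilde P_t$ converges to a law $\tilde P_\infty$. Equations (5) and (7) pass to the limit.

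Let $\zeta$ have law $\Lambda$, the translate of $\tilde P_\infty$ by $-m^*$. Relabel so that the minimum of its support is zero. By (7), $\tilde P_t=\Lambda*P_t$ for $t\in\{0,\infty\}$. It remains to show that $\zeta=0$ almost surely.

Cancelling $P_t$ in (5) gives $(TP_t)*\Lambda=\tilde T(\Lambda*P_t)$. Write $h_t(x)=P_t((x,\infty))$. Comparing survival functions yields
$$E\big[(F_1(x-\zeta)-\tilde F_1(x))\,h_t(x-\zeta)\big]=0,\qquad x\in\mathbb R,\ t\in\{0,\infty\}.\tag{12}$$
Let $\underline m$ be the minimum of the support of $M_1$. For $x<\underline m$ we have $h_0(x-\zeta)=1$, so $\tilde F_1(x)=EF_1(x-\zeta)$. Suppose that $P(\zeta>0)>0$. By continuity and strict monotonicity, $\tilde F_1(\underline m)<F_1(\underline m)$. Hence $\tilde F_1(\underline m+\tau)<F_1(\underline m)$ for small $\tau>0$.

The function $d=h_0-h_\infty$ vanishes below $\underline m$. For small $\tau$ it has one sign on $[\underline m,\underline m+\tau]$ and is nonzero on $(\underline m,\underline m+\tau]$. Indeed, on that interval $d=h_0-1$ if $m^*>\underline m$, and $d=h_0>0$ if $m^*=\underline m$.

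Subtract the two cases of (12) at $x=\underline m+\tau$. Wherever $d(x-\zeta)\ne0$, the other factor is at least $F_1(\underline m)-\tilde F_1(x)>0$. So the integrand has one sign. It is nonzero on $\{\zeta<\tau\}$, which has positive probability. Its expectation cannot be zero, a contradiction. ∎

**Proposition 1.** (i) By (1), neither product is clicked exactly when
$$\max(r_i,r_j)<\max\{0,\max_{k\ne i,j}w_k\}.$$
Otherwise the one with the larger reservation utility comes first. The record thus depends on the pair's costs and match values only through $(M_i,M_j)$.

For $k\in\{i,j\}$, put $\tilde F_k=\lambda F_k+(1-\lambda)F^0$, where $F^0$ is a continuous distribution supported below all thresholds. Then $\tilde G_k=\lambda G_k$ on the support of $M_k$. So the costs $\lambda c_k$ produce the same thresholds.

(ii) Let $F$ be the standard normal distribution function. Let $\zeta_1,\dots,\zeta_J$ be i.i.d. uniform on $[0,1]$, and let $\delta^0$ be an independent vector with a density. The first structure has $\delta=\delta^0+\zeta$, $F_j=F$ and $M_j=0$.

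The second has $\tilde\delta=\delta^0$, $\tilde M_j=\zeta_j$ and $\tilde F_j=\tilde F$, where
$$\tilde F(x)=E[F(x-\zeta_1)\mid\zeta_1>x]\ \ \text{for }x<1,\qquad \tilde F(x)=F(x-1)\ \ \text{for }x\ge1 .$$
In each structure, costs are defined from the thresholds by $c_j=G_j(M_j)$. For $x<1$, $\tilde F(x)$ is the average of $F$ over $[x-1,\min(x,0)]$. So $\tilde F$ is continuous and strictly increasing and has a finite mean. Since $\tilde F\le F$, Lemma 1(ii) applies.

By construction,
$$(1-\tilde F(x))P(\zeta_j>x)=E[(1-F(x-\zeta_j))1\{\zeta_j>x\}].$$
That is, $\min(\tilde\epsilon_j,\zeta_j)\overset d=\zeta_j+\min(\epsilon_j,0)$. By independence across products, the laws of $R$ and of each $(R_j,(W_k)_{k\ne j})$ are the same in both structures. ∎

## Appendix E. Proof of Theorem 3

Each of (E1)–(E4) is defined by inequalities among continuous functions of $(\delta,M,\epsilon,p)$, and ties have probability zero. Hence $q(p;\theta')$ is continuous in $\theta'$ and in $p$.

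A uniformly bounded class of functions, indexed continuously by a compact metric space, obeys the uniform strong law (van der Vaart, 1998, Example 19.8). The sample criterion therefore converges uniformly, almost surely, to a constant plus
$$E\|q(p;\theta')-q(p;\theta)\|^2 .$$
Every limit point $\tilde\theta$ of $\hat\theta_n$ thus satisfies $q(\cdot;\tilde\theta)=q(\cdot;\theta)$ almost surely. By continuity and full support, equality holds at every $p$. Theorem 1, or Theorem 2 in the second case, gives statement (b). No relabeling occurs, since $E\tilde M=EM=0$.

By compactness, the laws of $\delta$ and $M$ converge as claimed. Weak convergence to a continuous distribution function is uniform, which gives the claim for $F_j$. Finally,
$$c_j-G_j(0)=-\int_0^{M_j}(1-F_j(x))\,dx .$$
Thresholds are uniformly bounded, so the law of $c-Ec$ is a continuous function on $\Theta$. It takes its true value at every limit point. ∎

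## Appendix F. Proof of Corollary 2 and Theorem 4

**Corollary 2.** (i) For each $z$, Theorem 1 gives constants with
$$\tilde F_j(x+b_j(z))=F_j(x),\qquad \tilde G_j(x+b_j(z))=G_j(x)+\kappa_j(z)$$
for all sufficiently negative $x$. Compare two values of $z$ at a common such $x$. Since $\tilde F_j$ is strictly increasing, they have the same $b_j$, and then the same $\kappa_j$.

(ii) Consider the minimum of $\omega+z_k'\gamma$ over the compact support of $(\omega,\gamma)$. It is concave in $z_k$, and so differentiable almost everywhere. Every minimizing $\gamma$ is a supergradient. At a point of differentiability the minimizing $\gamma$, and hence the minimizing $\omega$, is therefore unique. Both structures thus satisfy Assumption 3 for almost every $z$.

Write $X_x=\exp(\omega+x'\gamma)$. Theorem 2 and the argument in (i) give $\tilde X_x\overset d=X_x+\kappa_1$ for almost every $x$ in an open set. All moments of both sides are real analytic in $x$, and bounded variables are determined by their moments. The equality in law therefore holds for every $x$.

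Since $P(\gamma\ne0)>0$, we have $\inf_x\operatorname{ess\,inf}X_x=0$, whereas $\operatorname{ess\,inf}X_0>0$. So the law of $\tilde X_x$ varies with $x$, and $P(\tilde\gamma\ne0)>0$. It follows that
$$0=\inf_x\operatorname{ess\,inf}\tilde X_x=\kappa_1 .$$
Thus $\tilde\omega+x'\tilde\gamma\overset d=\omega+x'\gamma$ for all $x$. The characteristic functions of $(\omega,\gamma)$ and $(\tilde\omega,\tilde\gamma)$ agree at all points $(s,sx)$, and these points are dense. ∎

**Theorem 4.** Condition on the type and on all match values except $\epsilon_i$. Put $y=r_j-\delta_i$ and
$$\mathcal E=\{r_j>\max(0,\max_{k\ne i,j}w_k)\}.$$
Let $m_z$ be the threshold for product $i$ under display $z$. Then $m_1<m_0$ and $\int_{m_1}^{m_0}(1-F_i)=D$, where $F_i$ is the consumer's own distribution.

By (1), $j$ is never clicked outside $\mathcal E$. On $\mathcal E$, it goes unclicked with conditional probability $(1-F_i(y+p))1\{y+p<m_z\}$. Display 1 therefore raises its conditional click probability by
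$$1_{\mathcal E}\,(1-F_i(y+p))\,1\{m_1\le y+p<m_0\}.$$
Let $\Gamma$ be the distribution function with density $(1-F_i)/D$ on $[m_1,m_0]$, and define
$$\lambda=1_{\mathcal E}\,[\Gamma(y+p'')-\Gamma(y+p')].\tag{13}$$
Integrating over $p$ and taking expectations gives $A=E[\lambda D]$.

We also have $S(p,z)=E[1_{\mathcal E}1\{m_z<y+p\}]$ and $1\{m_0<x\}\le\Gamma(x)\le1\{m_1<x\}$. Hence
$$S(p'',0)-S(p',1)\le E[\lambda]\le S(p'',1)-S(p',0),$$
which proves the bounds. As $[p',p'']$ increases to $\mathbb R$, both outer terms tend to $P(\mathcal E)$, and $A\to E[D1_{\mathcal E}]$ by monotone convergence. By (1), $\mathcal E$ is the event that $j$ would be clicked if $i$ were unavailable. ∎
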